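# Dating a change in the second order structure of a non-stationary time series: the price of exact coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

At a break point, a piecewise locally stationary process switches from one filter of an i.i.d. sequence to another. The data reveal the law of each regime, but the dependence between the two regimes acts only once, at the break. This paper asks whether the date of a change in the variance or the lag $k$-correlation can nevertheless be given a short confidence set with exact coverage.

The answer is negative, even if both regimes are known Gaussian autoregressions. Every confidence set of bounded size which is asymptotically exact for independent segments undercovers for some other dependence between them. Moreover, the error distribution of a rate optimal change point estimator cannot be estimated consistently, by a bootstrap or otherwise. We also determine the price of nearly exact coverage. If the coverage has to lie between $1-\alpha$ and $1-\alpha+\gamma$, the smallest expected size is asymptotic to $(1-\alpha)\log(1/\gamma)/\max(I_0,I_1)$ as $\gamma\to0$, where $I_0$ and $I_1$ are the two Kullback–Leibler rates between the regimes.

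A data driven confidence set attains this bound. It is valid for nonlinear piecewise locally stationary processes with an unknown trend, for fixed as well as shrinking changes.

## 1 Introduction

The accuracy of an estimated change point has been studied since Hinkley (1970). For independent observations, Worsley (1986) and Siegmund (1988) obtained confidence sets by inverting likelihood ratio tests, and Dümbgen (1991) developed a nonparametric bootstrap. For time series it is customary to let the size of the change tend to zero. The limit is then the maximizer of a Brownian motion with drift [see Picard (1985), Bai (1997) and Hušková and Kirch (2008)]. Recently Cai and Zhou (2026) constructed intervals for non-stationary series from an estimate of the local long run variance.

A change of fixed size is more delicate, because a bounded number of observations determines the estimation error. Cho and Kirch (2022) proved that the bootstrap is valid for both fixed and shrinking changes in the mean if the errors are i.i.d., and they explained why fixed changes are harder for time series. Bootstrap intervals for piecewise stationary series were proposed by Ng et al. (2022), and Ng et al. (2026) treat piecewise time varying autoregressions. Finite sample sets for independent exchangeable segments are due to Dandapanthula and Ramdas (2025) [see also Hore and Ramdas (2026), who include an extension to dependent data]. In all exact results for fixed changes known to us, the model prescribes how the segments are joined. They are independent, or share one error sequence, or continue one recursion.

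The piecewise locally stationary (PLS) processes of Zhou (2013) contain no such prescription. Dette et al. (2015, 2019) used this model to test for changes in the variance and the lag $k$-correlation, with critical values from a bootstrap which learns the unknown dependence from the data. They also estimated the change points. For the January temperatures in central England they found the year 1884 for the variance and 1871 for the lag 1-correlation. It is natural to ask whether resampling, or any other method, can attach an exact confidence statement to such a date. To the best of our knowledge this question has not been considered.

The present paper shows that no method can do so with a set of bounded size. The obstacle is the joint law of the two filters which meet at the break, which we call their *coupling*. It is easy to see that the coupling can affect a particular estimator. One might still hope for a statistic whose distribution is free of it, and indeed the observations before a candidate date, or those after it, provide exact tests. However, each of these tests excludes dates on one side only. We prove that this is unavoidable: a set which is valid for all couplings and exact for independent segments contains as many dates near the break as a half-line. We then compute the sharp constant in the trade-off between the size of a set and the accuracy of its coverage.

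These results differ from the failure of particular bootstrap schemes [see Seijo and Sen (2011)], as they concern all procedures. They also differ from the impossibility theorems of Gleser and Hwang (1987) and Leeb and Pötscher (2006), which rest on parameters approaching a singular point. Here the change has a fixed size, both regimes are known, and only pointwise asymptotic coverage is required.

Section 2 introduces the model. Section 3 contains the impossibility theorems and the sharp trade-off. In Section 4 we construct a confidence set for general PLS processes which attains the bound. Proofs are deferred to Section 5, and two auxiliary lemmas to Section 6.

## 2 Piecewise locally stationary processes and their couplings

We write $\|\cdot\|_q$ for the $\mathcal L_q$ norm, $|\cdot|$ for the Euclidean or Frobenius norm, $\#A$ for the cardinality of a set and $d_{TV}$ for the total variation distance. The constants $c,C>0$ may change from line to line. Let $\{\varepsilon_i\}_{i\in\mathbb Z}$ be i.i.d. and $\mathcal F_i=(\dots,\varepsilon_{i-1},\varepsilon_i)$. Let $\mathcal F_i^*$ be obtained from $\mathcal F_i$ by replacing $\varepsilon_0$ with an independent copy. The $\varepsilon_i$ may be vectors, since a random vector can be generated from one uniform variable.

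We consider the model
$$Y_i=\mu(t_i)+e_i,\qquad t_i=i/n,\quad i=1,\dots,n. \tag{2.1}$$

**Definition 2.1** [Zhou (2013)]. The errors are PLS with break points $0=b_0<b_1<\dots<b_{r+1}=1$ if there are filters $G_0,\dots,G_r$ such that $e_i=G_l(t_i,\mathcal F_i)$ whenever $b_l<t_i\le b_{l+1}$.

The following conditions involve constants $C_0$ and $\chi_0\in(0,1)$. They are required for all $l$ and all $u,u'\in[b_l,b_{l+1}]$.

**(A1)** $\mathbb EG_l(u,\mathcal F_0)=0$, $\|G_l(u,\mathcal F_0)\|_8\le C_0$ and $\|G_l(u,\mathcal F_0)-G_l(u',\mathcal F_0)\|_8\le C_0|u-u'|$.

**(A2)** $\|G_l(u,\mathcal F_k)-G_l(u,\mathcal F_k^*)\|_8\le C_0\chi_0^k$ for all $k\ge0$.

**(A3)** The function $\mu$ is Lipschitz continuous with constant $C_0$.

We fix one break point $t=b_l\in(0,1)$ and are interested in its date $\tau=\lfloor nt\rfloor$.

**Definition 2.2.** Let $X_i=G_{l-1}(t,\mathcal F_i)$ and $Z_i=G_l(t,\mathcal F_i)$, $i\in\mathbb Z$. The laws of the stationary processes $X$ and $Z$ are called the *regimes*, and their joint law is called the *coupling*.

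In the language of ergodic theory a coupling is a joining of the regimes [see Furstenberg (1967)].

Fix $p\ge1$, put $\mathbf X_i=(X_{i-p},\dots,X_i)^T$, and use boldface in the same way for other sequences. Let $\Gamma_0$ and $\Gamma_1$ be the covariance matrices of $\mathbf X_i$ and $\mathbf Z_i$.

**(A4)** The eigenvalues of $\Gamma_0$ and $\Gamma_1$ are at least $1/C_0$, and $\Delta:=|\Gamma_1-\Gamma_0|>0$.

Thus the variance or one of the first $p$ correlations jumps at $t$.

For a positive definite matrix $\Gamma$ of order $p+1$ consider the law $N(0,\Gamma)$. Let $f_\Gamma(x)$ be the conditional density of the last coordinate of $x$ given the others, with regression coefficients $\beta$ and residual variance $s^2$. Let $\Gamma^\circ$ be the upper left $p\times p$ block of $\Gamma$. With primes referring to a second matrix $\Gamma'$, define $g_{\Gamma,\Gamma'}=\log(f_{\Gamma'}/f_\Gamma)$ and
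$$I(\Gamma,\Gamma')=\frac12\Big[\frac{s^2}{s'^2}-1-\log\frac{s^2}{s'^2}+\frac{(\beta-\beta')^T\Gamma^\circ(\beta-\beta')}{s'^2}\Big]. \tag{2.2}$$
We put $g=g_{\Gamma_0,\Gamma_1}$, $I_0=I(\Gamma_0,\Gamma_1)$ and $I_1=I(\Gamma_1,\Gamma_0)$. As $g$ is a constant plus a quadratic form, we have
$$\mathbb Eg(\mathbf X_i)=-I_0,\qquad \mathbb Eg(\mathbf Z_i)=I_1,$$
whether or not the regimes are Gaussian. Both numbers are positive by Lemma 6.2. For Gaussian AR($p$) regimes they are the two Kullback–Leibler rates.

**Remark 2.1.**
a) In model (I) of Dette et al. (2015) the regimes are AR(1) processes with coefficients $0.5$ and $-0.5$. If both filters use the same innovations, then $\mathrm{corr}(e_\tau,e_{\tau+1})=-0.3$. If they use independent innovations, this correlation is $0$. The regimes are the same in both cases.

b) Let $\varepsilon_i$ be standard normal, $X_i=\sigma_0\varepsilon_i$ and $\sigma_0<\sigma_1$. Compare the couplings $Z_i=\sigma_1\varepsilon_i$ and $Z_i=\sigma_1\varepsilon_{i-1}$, and suppose that $X$ is observed up to time $\tau$ and $Z$ afterwards. Let $\hat\tau$ maximize $\sum_{i>j}(Y_i^2-c)$ over $j$, where $\sigma_0^2<c<\sigma_1^2$. Given $(Y_\tau,Y_{\tau+1})$, the probability of $\hat\tau=\tau$ is the product of a decreasing function of $Y_\tau^2$ and an increasing function of $Y_{\tau+1}^2$. Hence $\mathbb P(\hat\tau=\tau)$ is smaller for the second coupling.

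## 3 Exact confidence sets for the change point

A lower bound is strongest if it holds in a small model. In this section there is no trend, there is one break, and the regimes are two different, **known**, causal Gaussian autoregressions
$$X_i=\sum_{k=1}^p a_{0,k}X_{i-k}+s_0\xi_i,\qquad Z_i=\sum_{k=1}^p a_{1,k}Z_{i-k}+s_1\zeta_i . \tag{3.1}$$
Here $s_0,s_1>0$, and each of the sequences $\xi$ and $\zeta$ is i.i.d. standard normal. The coefficients may vanish. We observe $Y_i=X_i$ for $i\le\tau$ and $Y_i=Z_i$ for $i>\tau$.

Let $\mathcal J$ be the set of all couplings of these regimes which are generated by filters satisfying (A1) and (A2). The constants $C_0$ and $\chi_0<1$ are fixed once, at sufficiently large values depending only on the parameters in (3.1). In particular, the results below do not rely on increasingly long memory.

We write $\mathbb P_\tau^J$ for the law of the data under $J\in\mathcal J$, and $\otimes$ for the coupling under which $X$ and $Z$ are independent. Confidence sets $\mathcal C_n\subset\{1,\dots,n-1\}$ and estimators may be randomized and may depend on the regimes.

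Asymptotic statements refer to a fixed $t\in[1/3,2/3]$ and $\tau=\lfloor nt\rfloor$. To exclude procedures which simply guess one value of $t$, we average the size over $t$ and define
$$\ell_N(\mathcal C)=\liminf_{n\to\infty}\ 3\int_{1/3}^{2/3}\mathbb E^\otimes_\tau\,\#\{j\in\mathcal C_n:|j-\tau|<N\}\,dt,\qquad \ell(\mathcal C)=\sup_N\ell_N(\mathcal C).$$
A lower bound for $\ell(\mathcal C)$ is also a lower bound for the limit inferior of the averaged expected cardinality.

### 3.1 Exact sets cannot be short

**Theorem 3.1.** *Let $\alpha\in(0,1)$.*

*(i) Let $n\ge5$. Suppose that $\mathbb P^J_\tau(\tau\in\mathcal C_n)\ge1-\alpha$ for all $\tau$ and all $J\in\mathcal J$, with equality for $J=\otimes$. Then*
$$\max_\tau\mathbb E^\otimes_\tau\,\#\mathcal C_n\ge(1-\alpha)(n-4)/8 .$$

*(ii) Suppose that, for every $t$, we have $\liminf_n\mathbb P^J_\tau(\tau\in\mathcal C_n)\ge1-\alpha$ for all $J\in\mathcal J$ and $\mathbb P^\otimes_\tau(\tau\in\mathcal C_n)\to1-\alpha$. Then*
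$$\ell_N(\mathcal C)\ge(1-\alpha)N\qquad\text{for all }N\ge2 .$$
*In particular, it is impossible that $\#\mathcal C_n=O_p(1)$ under $\mathbb P_\tau^\otimes$ for every $t$.*

The bound in (ii) is the size of a set which, with probability $1-\alpha$, contains the true date and all later ones. Sets of bounded size which are asymptotically exact for independent segments do exist (see Remark 4.1). By the theorem, each of them undercovers for some coupling.

The next result rules out a consistent bootstrap for any estimator with the optimal rate.

**Theorem 3.2.** *Let $\hat\tau_n$ be an estimator with $\hat\tau_n-\tau=O_p(1)$ under $\mathbb P^\otimes_\tau$ for every $t$. Then for every sufficiently large integer $K$ there are a point $t$ and a coupling $J_*\in\mathcal J$ such that no sequence of statistics $\hat c_n$ satisfies*
$$\hat c_n-\mathbb P^J_\tau(|\hat\tau_n-\tau|\le K)\longrightarrow0\quad\text{in }\mathbb P^J_\tau\text{-probability}$$
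*for both $J=\otimes$ and $J=J_*$.*

### 3.2 The price of nearly exact coverage

For $0<\gamma<\alpha$ let $\ell^*(\alpha,\gamma)$ be the infimum of $\ell(\mathcal C)$ over all sequences of confidence sets with
$$1-\alpha\le\liminf_{n\to\infty}\mathbb P^J_\tau(\tau\in\mathcal C_n)\le\limsup_{n\to\infty}\mathbb P^J_\tau(\tau\in\mathcal C_n)\le1-\alpha+\gamma \tag{3.2}$$
for all $t$ and all $J\in\mathcal J$. Put $I=\max(I_0,I_1)$.

**Theorem 3.3.** *For every $\alpha\in(0,1)$,*
$$\lim_{\gamma\downarrow0}\frac{\ell^*(\alpha,\gamma)}{\log(1/\gamma)}=\frac{1-\alpha}{I}.$$

For example, $I=2/3$ in Remark 2.1 a). If the variance of a white noise is multiplied or divided by a factor $v>1$, then $I=(v-1-\log v)/2$.

All the lower bounds follow from one finite sample inequality.

**Proposition 3.1.** *Let $N\ge2$ and $\kappa\in(0,1)$. There are couplings $J_+,J_-,J_*\in\mathcal J$ and numbers $w,w_*>0$, not depending on $n$, such that for all $N\le\tau\le n-N$ and all measurable $\phi:\mathbb R^n\to[0,1]$*
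$$\sum_{0<|a|<N}\mathbb E^\otimes_{\tau+a}\phi\ \ge\ (N-1)\big(\mathbb E^\otimes_\tau\phi-\kappa\big)-\min\Big\{\frac{\mathbb E^{J_+}_\tau\phi-\mathbb E^{J_-}_\tau\phi}{w},\ \frac{\mathbb E^\otimes_\tau\phi-\mathbb E^{J_*}_\tau\phi}{w_*}\Big\}. \tag{3.3}$$
*Moreover $d_{TV}(\mathbb P_\tau^\otimes,\mathbb P_\tau^{J_*})\le1/4$, and $w\ge e^{-N(I+\kappa)}$ if $N\ge N_0(\kappa)$.*

**Remark 3.1.** The idea is as follows. Under $J_+$ the processes $X$ and $Z$ occasionally exchange their values on a stretch of length $N$. Under $J_-$ one of them occasionally copies the other. An exchange disturbs both processes and a copy disturbs only one. The regimes therefore agree if copies are twice as frequent as exchanges. A copy which covers the break produces data that look like a break at another date, so a short confidence set misses $\tau$. Thus $J_-$ causes two misses where $J_+$ causes at most one.

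**Remark 3.2.** The results apply to any procedure designed for the whole PLS class, since this class contains the model (3.1). They do not apply to models which fix the coupling, such as a change in the mean with one stationary error sequence. Nor do they assert that the loss of coverage is numerically large.

## 4 Confidence sets which are valid for all couplings

We return to the general model (2.1). The trend, the filters and the distribution of the innovations are now unknown. They may depend on $n$, provided that $C_0$, $\chi_0$ and the break points do not. In particular $\Delta$ may tend to zero.

We test the observations before and after a candidate date separately, by the two halves of a likelihood ratio statistic as in Worsley (1986) and Siegmund (1988). Left and right tests are also combined by Dandapanthula and Ramdas (2025). Each half is calibrated by its own shifted copies, a device used by Andrews (2003) for end-of-sample tests.

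Put $M=\lfloor n^{2/3}\rfloor$. We need an integer $m$ and a rough pilot estimator $\tilde\tau$.

**(A5)** $m/M\to0$, $m\Delta^2\to\infty$ and $\mathbb P(|\tilde\tau-\tau|\le m/4)\to1$.

**Algorithm 4.1.** Fix $\alpha_0,\alpha_1\in(0,1)$ and $\nu\in(0,1]$. Let $U_j,U_j'$ be independent uniform variables on $[0,\nu]$, independent of the data.

[1] Let $W_0$ and $W_1$ be the sets of integers in $(\tilde\tau-m-M,\tilde\tau-m]$ and $(\tilde\tau+m,\tilde\tau+m+M]$. Let $\bar Y$ be the average of the $Y_i$ over $W_0\cup W_1$. Compute
$$\hat e_i=Y_i-\bar Y,\qquad \hat\Gamma_l=\frac1M\sum_{i\in W_l}\hat{\mathbf e}_i\hat{\mathbf e}_i^T\quad(l=0,1),\qquad \hat g_i=g_{\hat\Gamma_0,\hat\Gamma_1}(\hat{\mathbf e}_i).$$

[2] Compute
$$\hat A_j=\max_{0\le d\le m}\sum_{i=j-d+1}^{j}\hat g_i+U_j,\qquad \hat B_j=\max_{0\le d\le m}\sum_{i=j+p+1}^{j+p+d}(-\hat g_i)+U_j' .$$

[3] Let $\hat q_0$ be the empirical $(1-\alpha_0)$-quantile of $\{\hat A_j\}_{j\in W_0}$, and $\hat q_1$ the empirical $(1-\alpha_1)$-quantile of $\{\hat B_j\}_{j\in W_1}$. Report
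$$\hat{\mathcal C}_n=\{j:\ |j-\tilde\tau|\le m/2,\ \hat A_j\le\hat q_0,\ \hat B_j\le\hat q_1\}.$$

The variables $U_j,U_j'$ only remove atoms, and $\nu$ may be arbitrarily small. If a step is undefined we report the empty set. This happens with vanishing probability.

**Theorem 4.1.** *Assume (A1)–(A5).*

*(i) We have $\mathbb P(\hat A_\tau>\hat q_0)\to\alpha_0$ and $\mathbb P(\hat B_\tau>\hat q_1)\to\alpha_1$. Consequently, for every coupling,*
$$\max(\alpha_0,\alpha_1)+o(1)\le\mathbb P(\tau\notin\hat{\mathcal C}_n)\le\alpha_0+\alpha_1+o(1).$$
*If $X$ and $Z$ are independent, or if $\Delta\to0$, then $\mathbb P(\tau\in\hat{\mathcal C}_n)\to(1-\alpha_0)(1-\alpha_1)$.*

*(ii) All elements of $\hat{\mathcal C}_n$ lie within a distance $O_p(\Delta^{-2})$ of $\tau$.*

*(iii) If the regimes are the fixed processes (3.1), then for every $\kappa>0$*
$$\sum_{d\in\mathbb Z}\limsup_{n\to\infty}\mathbb P(\tau+d\in\hat{\mathcal C}_n)\le(1+\kappa)\Big[\frac{1-\alpha_1}{I_1}\log\frac1{\alpha_0}+\frac{1-\alpha_0}{I_0}\log\frac1{\alpha_1}\Big]+C_\kappa ,$$
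*where $C_\kappa$ depends only on $\kappa$ and the regimes.*

The following pilot allows the variance and the correlation to change at different places, as in Dette et al. (2015). For $b_l<u\le b_{l+1}$ let $\sigma^2(u)=\mathbb EG_l^2(u,\mathcal F_0)$. Let $\theta(u)$ denote either $\sigma^2(u)$ or the correlation of $G_l(u,\mathcal F_0)$ and $G_l(u,\mathcal F_k)$ for some $1\le k\le p$.

Take $m=\lfloor n^{2/3}/\log n\rfloor$ and split the sample into blocks of length $h=\lfloor m/8\rfloor$. Let $\hat\theta_v$ be the sample variance, respectively the sample lag $k$-correlation, of block $v$. Define $\tilde\tau$ as the last index of the block $v$ which maximizes $|\hat\theta_{v+1}-\hat\theta_{v-1}|$.

**Lemma 4.1.** *Assume (A1)–(A4) and $\sigma^2\ge1/C_0$. If $t$ is the only discontinuity of $\theta$, and its jump has size $\Delta_\theta\ge n^{-1/4}\log n$, then (A5) holds.*

**Remark 4.1.** Three choices of the levels are of interest.

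a) With $\alpha_0=\alpha_1=\alpha/2$ the asymptotic coverage lies between $1-\alpha$ and $1-\alpha/2$ for every coupling.

b) With $(1-\alpha_0)(1-\alpha_1)=1-\alpha$ the set is asymptotically exact for independent segments. It is also exact for all couplings if $\Delta\to0$, which explains why the difficulty is invisible in the theory of shrinking changes.

c) With $\alpha_0=\gamma$ and $\alpha_1=\alpha-\gamma$ if $I_1\ge I_0$, and the reverse choice otherwise, the set attains the constant of Theorem 3.3. The regimes need not be known. By (5.8) below, the inequality $I(\hat\Gamma_1,\hat\Gamma_0)\ge I(\hat\Gamma_0,\hat\Gamma_1)-1/\log n$ is equivalent to $I_1\ge I_0$ with probability tending to one.

## 5 Proofs of main results

### 5.1 Proof of Proposition 3.1

For two sequences $x$ and $z$ let $[x|z]_a$ be the sequence which equals $x$ up to index $a$ and $z$ afterwards. In this proof the constants $C$ and $\varrho\in(0,1)$ depend only on the regimes.

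**Step 1: exchanging the regimes on a block.** Let $k_0\ge p$ be an integer to be chosen. Put $\mathbb B=\{1-k_0,\dots,N+p\}$ and $L=\#\mathbb B$, and let $\lambda$ be the standard normal law on $\mathbb R^{\mathbb B}$. Let $T_0$ and $T_1$ be the linear bijections of $\mathbb R^{\mathbb B}$ which map innovations to the solutions of the two recursions (3.1) with zero initial values.

Take $(\xi_{\mathbb B},\zeta_{\mathbb B})\sim\lambda\otimes\lambda$ and put $\tilde X=T_0\xi_{\mathbb B}$ and $\tilde Z=T_1\zeta_{\mathbb B}$. Exchange the coordinates $1,\dots,N$ of $\tilde X$ and $\tilde Z$, call the resulting vectors $\tilde X'$ and $\tilde Z'$, and define
$$\xi'=T_0^{-1}\tilde X',\qquad\zeta'=T_1^{-1}\tilde Z' .$$
The vector $(\xi',\zeta')$ is a bijective linear image of $(\xi_{\mathbb B},\zeta_{\mathbb B})$, hence nondegenerate Gaussian.

We call a family $(\xi_i,\zeta_i)_{i\notin\mathbb B}$ an *environment* if it has the following properties:

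- it is independent of $(\xi_{\mathbb B},\zeta_{\mathbb B})$;
- its parts to the left and to the right of $\mathbb B$ are independent;
- each of the two sequences is i.i.d. standard normal.

Given an environment, let $X$ and $Z$ be the causal solutions of (3.1). Let $X'$ and $Z'$ be the solutions with $\xi_{\mathbb B}$ and $\zeta_{\mathbb B}$ replaced by $\xi'$ and $\zeta'$.

By linearity $X'-X=\tilde X'-\tilde X$ on $\mathbb B$. This difference vanishes at the last $p$ sites of $\mathbb B$, and therefore at all later sites. The same holds for $Z'-Z$. With $v=(X-\tilde X)-(Z-\tilde Z)$ we obtain
$$(X',Z')=(Z+v,\,X-v)\ \text{ on }\{1,\dots,N\},\qquad (X',Z')=(X,Z)\ \text{ elsewhere}. \tag{5.1}$$

Let $P_a$ be the law of $[X|Z]_a$ for independent regimes. We claim that $k_0$ can be chosen, depending on $\kappa$ but not on $N$ or the environment, such that for $0<a<N$
$$\text{the laws of }[X|Z]_a,\ [X'|Z]_a,\ [X|Z']_a\ \text{ are within }\kappa/6\text{ of }\ P_a,\ P_0,\ P_N \tag{5.2}$$
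in total variation, respectively.

To see this, let $Z^\circ$ be obtained from $Z$ by replacing $(\zeta_i)_{i\le-k_0}$ with an independent copy. Then $[X|Z^\circ]_k$ has law $P_k$ for $0\le k\le N$. By (5.1) the three sequences in (5.2) have the form $[X|Z^\circ]_k+u$ with $k=a,0,N$, respectively. The vector $u$ is supported on the positive integers and satisfies
$$|u_i|\le|Z_i-Z_i^\circ|+|v_i|\mathbf 1(i\le N).$$
It is a function of the innovations, and their copies, at sites $\le-k_0$. Since the moving average coefficients decay geometrically, $\mathbb E|u|\le C\varrho^{k_0}$.

By (3.1), adding $u$ amounts to shifting $(\xi_1,\dots,\xi_k,\zeta_{k+1},\zeta_{k+2},\dots)$ by a vector of norm at most $C|u|$. This sequence is standard normal, and it is independent of $u$ and the remaining innovations which enter $[X|Z^\circ]_k$. A shift changes a standard normal law by at most its norm in total variation. The distances in (5.2) are thus at most $C\varrho^{k_0}$, which proves the claim.

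**Step 2: three laws for a block.** Let $h_0$ and $h_1$ be the densities of $\xi'$ and $\zeta'$ with respect to $\lambda$. Choose $\Lambda\ge e^{LI/2}$ and $R$ so large that the event
$$\mathcal E=\{h_0(\xi')\le\Lambda,\ h_1(\zeta')\le\Lambda,\ |\xi'|+|\zeta'|\le R\}$$
has probability at least $1-\kappa/2$. For a random vector $V$ write $\mathcal L(V;\mathcal E)$ for the measure $\mathbb P(\{V\in\cdot\}\cap\mathcal E)$, and put
$$\Psi_+=\mathcal L(\xi_{\mathbb B},\zeta_{\mathbb B};\mathcal E)+\mathcal L(\xi',\zeta';\mathcal E),\qquad \Psi_-=\mathcal L(\xi',\zeta_{\mathbb B};\mathcal E)+\mathcal L(\xi_{\mathbb B},\zeta';\mathcal E).$$
These two measures have the same marginals $\psi_0$ and $\psi_1$, and $\psi_l\le(1+\Lambda)\lambda\le2\Lambda\lambda$. With $\eta=1/(4\Lambda)$ define
$$Q_\pm=\eta\Psi_\pm+\frac{(\lambda-\eta\psi_0)\otimes(\lambda-\eta\psi_1)}{1-2\eta\,\mathbb P(\mathcal E)}.$$

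The measure $\Psi_+$ has a bounded density with respect to $\lambda\otimes\lambda$, because $(\xi',\zeta')$ is nondegenerate Gaussian and is bounded on $\mathcal E$. For sufficiently small $\eta_*\in(0,\eta/2]$ the measure
$$Q_*=\lambda\otimes\lambda-\eta_*(\Psi_+-\Psi_-)$$
is therefore nonnegative. Thus $Q_+$, $Q_-$ and $Q_*$ are probability measures with both marginals equal to $\lambda$, and
$$Q_+-Q_-=\eta(\Psi_+-\Psi_-),\qquad\lambda\otimes\lambda-Q_*=\eta_*(\Psi_+-\Psi_-). \tag{5.3}$$

Both $Q_\pm$ and $\lambda\otimes\lambda$ dominate $(\lambda-\eta\psi_0)\otimes(\lambda-\eta\psi_1)$, which has mass at least $1-4\eta$. Hence
$$d_{TV}(Q_\pm,\lambda\otimes\lambda)\le4\eta,\qquad d_{TV}(Q_*,\lambda\otimes\lambda)\le2\eta_*\le\eta\le1/4 . \tag{5.4}$$

**Step 3: stationary causal filters.** Let $Q$ be one of these three laws. We place blocks by means of markers, as is usual in finitary coding [see Keane and Smorodinsky (1977)]. Let $\varepsilon_i=(\omega_i,\xi_i^0,\zeta_i^0,\upsilon_i)$ have independent components. Here $\omega_i$ is Bernoulli with mean $1/(2L)$, the variables $\xi_i^0,\zeta_i^0$ are standard normal, and $\upsilon_i$ is uniform.

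A block occupies the sites $s,\dots,s+L-1$ if $\omega_s=1$ and $\omega_{s-1}=\dots=\omega_{s-L+1}=0$. Blocks are disjoint, and a block starts at a given site with probability
$$\pi_L=\frac1{2L}\Big(1-\frac1{2L}\Big)^{L-1}\ge\frac1{4L}.$$

Outside the blocks put $(\xi_i,\zeta_i)=(\xi_i^0,\zeta_i^0)$. Inside a block generate the pairs from left to right. The pair $(\xi_i,\zeta_i)$ is drawn from its conditional law under $Q$ given the earlier pairs of the block, and $\upsilon_i$ is used to couple it maximally with $(\xi_i^0,\zeta_i^0)$.

Given $\omega$, the blocks are independent with law $Q$ and are independent of the other sites. So each of the sequences $\xi$ and $\zeta$ is i.i.d. standard normal, and (3.1) produces the prescribed regimes.

We verify (A2). The pair $(\xi_i,\zeta_i)$ is a fixed function of $\varepsilon_{i-2L},\dots,\varepsilon_i$. Let $Q^{(k)}$ be the law of the first $k$ pairs under $Q$. At the $k$th site of a block the maximal coupling fails with probability
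$$d_{TV}\big(Q^{(k)},\,Q^{(k-1)}\otimes N(0,1)^{\otimes2}\big)\le2\,d_{TV}(Q,\lambda\otimes\lambda)\le8\eta .$$
Hölder's inequality gives
$$\|\xi_i-\xi_i^0\|_8\le C\eta^{1/16}\le Ce^{-LI/32}.$$
Replacing $\varepsilon_{i-k}$ by a copy leaves $\xi_i^0$ unchanged if $k\ge1$, and leaves $\xi_i$ unchanged if $k>2L$. Hence, for every $k\ge0$, it changes $\xi_i$ by at most $Ce^{-kI/64}$ in $\mathcal L_8$. The same holds for $\zeta_i$.

Convolution with the geometrically decaying moving average coefficients yields (A2), with constants depending only on the regimes. This fixes $C_0$ and $\chi_0$. We let $J_+$, $J_-$ and $J_*$ be the couplings obtained from $Q_+$, $Q_-$ and $Q_*$. The block law $\lambda\otimes\lambda$ gives the coupling $\otimes$.

**Step 4: the inequality.** Condition on $\omega$. Identify each block with $\mathbb B$ by a translation, and call the image $a$ of $\tau$ the *position* of the block. The data $[X|Z]_\tau$ are linear in the innovations. Consider the contribution of a block with innovations $(x,z)$.

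- If $a\ge N$, the contribution is a function of $(x,(T_1z)_{i>N})$. This pair is the same for $z=\zeta_{\mathbb B}$ and $z=\zeta'$.
- If $a\le0$, the contribution is a function of $((T_0x)_{i\le0},z)$. This pair is the same for $x=\xi_{\mathbb B}$ and $x=\xi'$.

In both cases $\Psi_+$ and $\Psi_-$ have the same image. By (5.3), in the model $J_-$ we may give all these blocks the law $Q_+$ without changing the conditional law of the data.

At most one block has a position $0<a<N$. If there is none, the conditional laws of the data under $J_+$ and $J_-$ agree. If there is one, the other innovations form the same environment in both models. By (5.3) the conditional expectations of $\phi$ then differ by
$$\eta\,\mathbb E\Big[\mathbf 1_{\mathcal E}\Big\{\phi([X|Z]_a)+\phi([X'|Z']_a)-\phi([X'|Z]_a)-\phi([X|Z']_a)\Big\}\Big],$$
where $\phi$ is applied to the observed coordinates. We drop the second term, which is nonnegative, and use (5.2) and $\mathbb P(\mathcal E)\ge1-\kappa/2$. The difference is at least
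$$\eta\big(\mathbb E^\otimes_\tau\phi-\mathbb E^\otimes_{\tau-a}\phi-\mathbb E^\otimes_{\tau+N-a}\phi-\kappa\big).$$

Each position $a=1,\dots,N-1$ is occupied with probability $\pi_L$. Averaging over $\omega$ gives
$$\mathbb E_\tau^{J_+}\phi-\mathbb E_\tau^{J_-}\phi\ \ge\ \pi_L\eta\Big[(N-1)(\mathbb E^\otimes_\tau\phi-\kappa)-\sum_{0<|a|<N}\mathbb E^\otimes_{\tau+a}\phi\Big].$$
The same argument applies to the pair $(\otimes,J_*)$, with $\eta_*$ in place of $\eta$. This proves (3.3) with $w=\pi_L\eta$ and $w_*=\pi_L\eta_*$. Since at most one block matters, (5.4) also gives $d_{TV}(\mathbb P_\tau^\otimes,\mathbb P_\tau^{J_*})\le1/4$.

**Step 5: the size of $w$.** Keep $\kappa$ and $k_0$ fixed and let $N\to\infty$. The variable $h_0(\xi')$ is the ratio of the densities of $\tilde X'$ and $\tilde X$, evaluated at $x=\tilde X'$. The factors belonging to the sites $i\le0$ cancel, so that
$$h_0(\xi')=\frac{\varphi_1(x_1,\dots,x_p)\ \varphi_2(x_{N+1},\dots,x_{N+p}\mid x_i,\,i\le0)\ \prod_{i=p+1}^Nf_{\Gamma_1}(\mathbf x_i)}{\prod_{i=1}^{N+p}f_{\Gamma_0}(\mathbf x_i)} .$$
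Here $\varphi_1$ is the density of $(\tilde Z_1,\dots,\tilde Z_p)$, and $\varphi_2$ is the conditional density of the last $p$ coordinates of $\tilde X$.

Both $\varphi_1$ and $\varphi_2$ are mixtures of products of $p$ transition densities, so they are bounded uniformly in $N$. The logarithms of the $2p$ unmatched factors in the denominator are quadratic in variables with bounded variances. Moreover $\sum_{i=p+1}^N\mathbb E|g(\tilde{\mathbf Z}_i)-g(\mathbf Z_i)|\le C$. By the ergodic theorem,
$$\log h_0(\xi')\le\sum_{i=p+1}^Ng(\mathbf Z_i)+O_p(1)=NI_1+o_p(N).$$
In the same way $\log h_1(\zeta')\le NI_0+o_p(N)$.

For large $N$ we may therefore take $\Lambda=e^{N(I+\kappa/2)}$ in Step 2. Then $w\ge1/(16L\Lambda)\ge e^{-N(I+\kappa)}$ for large $N$. $\Box$

### 5.2 Proof of Theorems 3.1, 3.2 and 3.3

We apply Proposition 3.1 to the conditional probability $\phi$ of the event $\{\tau\in\mathcal C_n\}$ given the data. For the asymptotic statements put
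$$c_n^J=3\int_{1/3}^{2/3}\mathbb P^J_\tau(\tau\in\mathcal C_n)\,dt,\qquad s_{n,N}=3\int_{1/3}^{2/3}\mathbb E^\otimes_\tau\#\{j\in\mathcal C_n:|j-\tau|<N\}\,dt .$$
A translation of $t$ by $a/n$ shows that the integrals of $\mathbb P^\otimes_{\tau+a}(\tau\in\mathcal C_n)$ and of $\mathbb P^\otimes_\tau(\tau-a\in\mathcal C_n)$ differ by $O(|a|/n)$. Integrating (3.3) and adding the term $a=0$ gives, for fixed $N$ and $\kappa$,
$$s_{n,N}\ge N(c_n^\otimes-\kappa)-\min\Big\{\frac{c_n^{J_+}-c_n^{J_-}}{w},\ \frac{c_n^\otimes-c_n^{J_*}}{w_*}\Big\}+o(1). \tag{5.5}$$

#### 5.2.1 Proof of Theorem 3.1

(i) By assumption the minimum in (3.3) is nonpositive. Letting $\kappa\to0$ yields
$$\sum_{0<|a|<N}\mathbb P^\otimes_{\tau+a}(\tau\in\mathcal C_n)\ge(N-1)(1-\alpha).$$
Summation over $N\le\tau\le n-N$ gives
$$\sum_{\tau=1}^{n-1}\mathbb E^\otimes_\tau\#\mathcal C_n\ge(n-2N+1)(N-1)(1-\alpha).$$
For $N=\lceil n/4\rceil$ we have $n-2N+1\ge(n-1)/2$ and $N-1\ge(n-4)/4$, which proves (i).

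(ii) We have $c_n^\otimes\to1-\alpha$, and $\liminf_n c_n^{J_*}\ge1-\alpha$ by Fatou's lemma. So (5.5) implies $\ell_N(\mathcal C)\ge N(1-\alpha-\kappa)$ for every $\kappa$.

Suppose that $\#\mathcal C_n=O_p(1)$ for every $t$. By dominated convergence there is a $K$ such that the average over $t$ of $\limsup_n\mathbb P^\otimes_\tau(\#\mathcal C_n>K)$ is at most $(1-\alpha)/4$. Then $\ell_N(\mathcal C)\le K+(1-\alpha)N/2$, a contradiction for large $N$. $\Box$

#### 5.2.2 Proof of Theorem 3.2

Take $\mathcal C_n=\{j:|j-\hat\tau_n|\le K\}$. By tightness, Fatou's lemma and monotone convergence, $\liminf_nc_n^\otimes\ge3/4$ if $K$ is large. Since $s_{n,N}\le2K+1$, inequality (5.5) with $\kappa=1/4$ and $N=4K+4$ gives
$$\liminf_{n\to\infty}\,(c_n^\otimes-c_n^{J_*})\ge w_* .$$
By the reverse Fatou lemma there are a point $t$ and a subsequence along which
$$\mathbb P^\otimes_\tau(\tau\in\mathcal C_n)-\mathbb P^{J_*}_\tau(\tau\in\mathcal C_n)\ge w_*/2 .$$

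Suppose that $\hat c_n$ is consistent in both models, and consider the event $|\hat c_n-\mathbb P^\otimes_\tau(\tau\in\mathcal C_n)|<w_*/4$. Along the subsequence its probability tends to $1$ under $\otimes$ and to $0$ under $J_*$. This contradicts $d_{TV}(\mathbb P_\tau^\otimes,\mathbb P_\tau^{J_*})\le1/4$. $\Box$

#### 5.2.3 Proof of Theorem 3.3

Under (3.2), Fatou's lemma gives $\liminf_nc_n^\otimes\ge1-\alpha$ and $\limsup_n(c_n^{J_+}-c_n^{J_-})\le\gamma$. Take $N=\lfloor\log(1/\gamma)/(I+\kappa)\rfloor$. For small $\gamma$ we have $N\ge N_0(\kappa)$, and hence $w\ge\gamma$. Now (5.5) yields
$$\ell(\mathcal C)\ge N(1-\alpha-\kappa)-1 .$$
Letting $\gamma\to0$ and then $\kappa\to0$ proves the lower bound.

For the upper bound we use Theorem 4.1 and Lemma 4.1, which are proved below. Suppose that $I_1\ge I_0$, the other case being symmetric. Apply Algorithm 4.1 with $\alpha_0=\gamma$ and $\alpha_1=\alpha-\gamma$. Part (i) of Theorem 4.1 gives (3.2). Part (iii) and the reverse Fatou lemma give, for $\gamma\le\alpha/2$,
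$$\ell(\hat{\mathcal C})\le(1+\kappa)\Big[\frac{1-\alpha+\gamma}{I_1}\log\frac1\gamma+\frac1{I_0}\log\frac2\alpha\Big]+C_\kappa .$$
As $\kappa$ is arbitrary, the assertion follows. $\Box$

### 5.3 Proof of Theorem 4.1

We give the arguments for the left side of the break. For the right side one exchanges $(X,\Gamma_0)$ with $(Z,\Gamma_1)$, which turns $g$ into $-g$, and uses forward sums.

Put $\delta_n=n^{-1/3}$. By (A5) we have $m\to\infty$ and
$$\frac{\delta_n}{\Delta}\log(m\Delta^2)\le\frac{\log(m\Delta^2)}{(M\Delta^2)^{1/2}}\longrightarrow0 . \tag{5.6}$$

**Step 1: the stationary statistics.** Define
$$\Sigma_{j,d}=\sum_{i=j-d+1}^j(\mathbf X_i\mathbf X_i^T-\Gamma_0),\qquad S_{j,d}=\sum_{i=j-d+1}^jg(\mathbf X_i),\qquad \hat S_{j,d}=\sum_{i=j-d+1}^j\hat g_i,$$
and
$$A_j=\max_{0\le d\le m}S_{j,d}+U_j,\qquad R_j=\sup_{d\ge0}\,(S_{j,d}+dI_0/2).$$
By Lemma 6.2, $|S_{j,d}+dI_0|\le C\Delta|\Sigma_{j,d}|$ and $I_0\ge c\Delta^2$. If $R_j>x\ge1$, then for some integer $k\ge0$
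$$\Delta\max_{d\le2^kx/\Delta^2}|\Sigma_{j,d}|\ge c\,2^kx .$$
Lemma 6.1 with $q=4$ and Markov's inequality therefore give
$$\mathbb P(R_j>x)\le C\sum_{k\ge0}(2^kx)^{-q/2}\le Cx^{-q/2}. \tag{5.7}$$
In particular the distribution functions $F_n$ of $A_j$ form a tight sequence. Because of $U_j$ they are Lipschitz continuous with constant $1/\nu$.

**Step 2: the effect of estimation.** For $\tau-4M\le i\le\tau$, assumptions (A1) and (A3) give $\|Y_i-\mu(t)-X_i\|_8\le C\delta_n$. So the variables
$$V_i=1+|\mathbf X_i|^2+\delta_n^{-2}\sum_{k=i-p}^i(Y_k-\mu(t)-X_k)^2,\qquad \tau-3M\le i\le\tau,$$
have bounded expectations. If $|\bar Y-\mu(t)|\le K\delta_n$, then
$$|\hat{\mathbf e}_i\hat{\mathbf e}_i^T-\mathbf X_i\mathbf X_i^T|\le C_K\delta_nV_i .$$

If $|\tilde\tau-\tau|\le m/4$ and $n$ is large, then $W_0$ is a subinterval of $[\tau-2M,\tau]$ and $W_1$ is a subinterval of $(\tau+p,\tau+2M]$. Lemma 6.1 bounds centered sums over all such subintervals simultaneously. Since $M^{-1/2}=O(\delta_n)$, we obtain
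$$|\bar Y-\mu(t)|+|\hat\Gamma_0-\Gamma_0|+|\hat\Gamma_1-\Gamma_1|=O_p(\delta_n). \tag{5.8}$$
Let $\Omega_K$ be the event that $|\tilde\tau-\tau|\le m/4$ and that the left side of (5.8) is at most $K\delta_n$. Then $\liminf_n\mathbb P(\Omega_K)\to1$ as $K\to\infty$.

In the notation of Lemma 6.2, with hats referring to $(\hat\Gamma_0,\hat\Gamma_1)$,
$$\hat g_i-g(\mathbf X_i)=\langle\hat H-H,\mathbf X_i\mathbf X_i^T-\Gamma_0\rangle+\langle\hat H,\hat{\mathbf e}_i\hat{\mathbf e}_i^T-\mathbf X_i\mathbf X_i^T+\Gamma_0-\hat\Gamma_0\rangle-(\hat I_0-I_0).$$
Let $\tau-2M\le j\le\tau$. By that lemma, on $\Omega_K$ and for large $n$, we have $|\hat S_{j,d}-S_{j,d}|\le\rho_j(1+d\Delta^2)$ for all $d\le m$, where
$$\rho_j=C_K\delta_n\max_{d\le m}\frac{|\Sigma_{j,d}|+\Delta\sum_{i=j-d+1}^jV_i}{1+d\Delta^2}.$$
Split the range of $d$ at the points $2^k\Delta^{-2}$, $k\ge0$. There are $O(\log(m\Delta^2))$ pieces, and by Lemma 6.1 each contributes at most $C_K\delta_n/\Delta$ to $\mathbb E\rho_j$. By (5.6), $\mathbb E\rho_j\to0$ uniformly in $j$.

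On $\Omega_K\cap\{\rho_j\le\min(1,I_0/(4\Delta^2))\}$ we have
$$\max(S_{j,d},\hat S_{j,d})\le R_j+1-dI_0/4\qquad(0\le d\le m). \tag{5.9}$$
The maxima in $A_j$ and $\hat A_j$ are nonnegative, so they are attained at values $d\le4(R_j+1)/I_0$. Hence $|\hat A_j-A_j|\le C\rho_j(1+R_j)$ on this event. Together with (5.7) this shows that
$$\max_{\tau-2M\le j\le\tau}\mathbb P(|\hat A_j-A_j|>\kappa)\to0\qquad\text{for every }\kappa>0. \tag{5.10}$$

**Step 3: proof of (i).** Define $A_j^\circ$ like $A_j$, with $X_i$ replaced by $\mathbb E(X_i\mid\varepsilon_{i-m},\dots,\varepsilon_i)$. This sequence is stationary and $(2m+p)$-dependent. By (A2), $\mathbb E|A_j-A_j^\circ|\le Cm\chi_0^m\to0$.

Let $x_n$ be any deterministic sequence. By (5.10) and the Lipschitz continuity of $F_n$, the indicators of $\hat A_j\le x_n$, $A_j\le x_n$ and $A^\circ_j\le x_n$ agree with probability tending to one, uniformly in $j$. With probability tending to one, $W_0$ differs from $(\tau-M,\tau]$ in $O(m)=o(M)$ points. The empirical distribution function $\hat F$ of $\{\hat A_j\}_{j\in W_0}$ therefore satisfies
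$$\hat F(x_n)=\frac1M\sum_{\tau-M<j\le\tau}\mathbf 1(A_j^\circ\le x_n)+o_p(1)=F_n(x_n)+o_p(1), \tag{5.11}$$
because the variance of the average is $O(m/M)$.

For small $\kappa$ choose $x_n^\pm$ with $F_n(x_n^\pm)=1-\alpha_0\pm\kappa$. By (5.11), $\mathbb P(x_n^-<\hat q_0\le x_n^+)\to1$, and in particular $\hat q_0=O_p(1)$. As $\kappa$ is arbitrary, for every fixed $d\ge0$
$$\mathbf 1(\hat A_{\tau-d}\le\hat q_0)=\mathbf 1\big(F_n(A_{\tau-d})\le1-\alpha_0\big)+o_p(1). \tag{5.12}$$
The event on the right has probability $1-\alpha_0$. The same statements hold for $\hat q_1$, for $\hat B_{\tau+d}$ and for its stationary counterpart $B_{\tau+d}$. This proves the two limits in (i), and the bounds on the coverage follow.

If $X$ and $Z$ are independent, then so are $A_\tau$ and $B_\tau$. In general, replace all $\varepsilon_i$ with $i\le\tau$ in $B_\tau$ by independent copies. The resulting variable $B_\tau^*$ is independent of $A_\tau$ and has the law of $B_\tau$. By (A2) and Lemma 6.2,
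$$\mathbb E|B_\tau-B_\tau^*|\le C\Delta\sum_{k\ge1}\chi_0^k\le C\Delta .$$
Since $B_\tau$ has a density bounded by $1/\nu$, the product formula also follows if $\Delta\to0$.

**Step 4: proof of (ii).** With probability tending to one, all candidates lie within $m$ of $\tau$. For $1\le d\le m$ the definition of $\hat B_j$ gives
$$\hat B_{\tau-p-d}\ge-\hat S_{\tau,d}. \tag{5.13}$$
On the event where (5.9) holds for $j=\tau$, the inclusion $\tau-p-d\in\hat{\mathcal C}_n$ thus implies
$$d\le4(\hat q_1+R_\tau+1)/I_0=O_p(\Delta^{-2}).$$
Dates to the right of $\tau$ are treated in the same way, using $\hat A_{\tau+p+d}\ge\sum_{i=\tau+p+1}^{\tau+p+d}\hat g_i$.

**Step 5: proof of (iii).** Now $f_{\Gamma_0}$ is the transition density of $X$, so that $\mathbb Ee^{S_{\tau,d}}=1$ for every $d$. Applying Lemma 6.1 to the Gaussian innovations of $X$ shows that (5.7) holds for every $q\ge2$. For $x\ge0$ and integers $D\ge1$ it follows that
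$$\mathbb P\big(\sup_dS_{\tau,d}>x\big)\le De^{-x}+\mathbb P(R_\tau>DI_0/2)\le De^{-x}+C_\kappa D^{-1/\kappa}.$$
Take $D=\lceil(4C_\kappa/\alpha_0)^\kappa\rceil$ and $x_0=\log(4D/\alpha_0)$. Then $F_n(x_0+1)\ge1-\alpha_0/2$. Define $x_1$ analogously for the right side. By (5.11) and its analogue,
$$\mathbb P(\hat q_l\le x_l+1)\to1,\qquad x_l\le(1+\kappa)\log(1/\alpha_l)+C_\kappa\qquad(l=0,1).$$

For fixed $d\ge1$, Step 2 gives $\hat S_{\tau,d}-S_{\tau,d}=o_p(1)$. Hence (5.12) and (5.13) imply
$$\limsup_{n\to\infty}\mathbb P(\tau-p-d\in\hat{\mathcal C}_n)\le\min\big\{1-\alpha_0,\ \mathbb P(-S_{\tau,d}\le x_1+2)\big\}.$$
If $d>(1+\kappa)(x_1+2)/I_0$, the last event forces $|S_{\tau,d}+dI_0|\ge\kappa dI_0/(1+\kappa)$. By Lemma 6.1 this has probability at most $C_\kappa d^{-2}$. The sum over $d\ge1$ is therefore at most
$$(1+\kappa)^2\,\frac{1-\alpha_0}{I_0}\log\frac1{\alpha_1}+C_\kappa .$$
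We add the corresponding bound for the right side and the $2p+1$ central terms, and rename $\kappa$. This proves (iii). $\Box$

### 5.4 Proof of Lemma 4.1

Since $\Delta\ge c\Delta_\theta$, the two conditions on $m$ hold. Apply Lemma 6.1 with $q=4$ to each of the $O(n/h)$ blocks. Uniformly over the blocks, the averages of $e_i$, $e_i^2$ and $e_ie_{i+k}$ differ from their expectations by
$$O_p\big((n/h)^{1/4}h^{-1/2}\big)=O_p(n^{-1/4}\log^{3/4}n)=o_p(\Delta_\theta).$$
Within a block the trend varies by $O(h/n)=o(\Delta_\theta)$. Apart from boundedly many indices next to the break points, $\mathbb Ee_ie_{i+k}$ is within $O(1/n)$ of the local lag $k$-covariance at $t_i$.

Consequently $\hat\theta_v$ is, uniformly in $v$, within $o_p(\Delta_\theta)$ of a weighted average of the values $\theta(t_i)$ in block $v$. For the correlation the weights are proportional to $\sigma^2(t_i)$.

The function $\theta$ is Lipschitz continuous on each side of $t$. So $|\hat\theta_{v+1}-\hat\theta_{v-1}|=o_p(\Delta_\theta)$, uniformly over those $v$ for which the blocks $v-1,v,v+1$ do not contain $\tau$. For the block containing $\tau$ this contrast equals $\Delta_\theta(1+o_p(1))$. Hence $\mathbb P(|\tilde\tau-\tau|\le2h)\to1$, and $2h\le m/4$. $\Box$

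## 6 More technical details

The first lemma is the maximal inequality of Wu (2007, Theorem 1). We recall its proof, which does not use stationarity.

**Lemma 6.1.** *Let $q\ge2$ and let $V_i$ be centered functions of $\mathcal F_i$ in $\mathcal L_q$. Suppose that replacing $\varepsilon_{i-k}$ by an independent copy changes $V_i$ by at most $C\chi^k$ in $\mathcal L_q$, for all $i$ and $k\ge0$, where $\chi<1$. Then*
$$\Big\|\max_{j\le a\le b\le j+D}\Big|\sum_{a<i\le b}V_i\Big|\,\Big\|_q\le C'\sqrt D$$
*for all $j$ and $D$, where $C'$ depends only on $q$, $C$ and $\chi$.*

*Proof.* Let $\mathcal P_j=\mathbb E(\cdot|\mathcal F_j)-\mathbb E(\cdot|\mathcal F_{j-1})$. Then $V_i=\sum_{k\ge0}\mathcal P_{i-k}V_i$ and $\|\mathcal P_{i-k}V_i\|_q\le C\chi^k$. For fixed $k$ the variables $\mathcal P_{i-k}V_i$ are martingale differences. By the inequalities of Doob and Burkholder, their maximal partial sum has norm at most $C_q\,C\chi^k\sqrt D$. Summation over $k$ completes the proof. $\Box$

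Under (A1) and (A2) the lemma applies with $q=4$ to $e_i$, $X_i$, $Z_i$ and their centered products at fixed lags.

**Lemma 6.2.** *Assume (A1) and (A4), and write $\langle A,B\rangle=\mathrm{tr}(A^TB)$. There is a smooth matrix function $H(\Gamma,\Gamma')$ such that*
$$g_{\Gamma,\Gamma'}(x)=\langle H(\Gamma,\Gamma'),xx^T-\Gamma\rangle-I(\Gamma,\Gamma').$$
*With $H=H(\Gamma_0,\Gamma_1)$ we have $|H|\le C\Delta$ and $c\Delta^2\le I_0,I_1\le C\Delta^2$. If symmetric matrices $\hat\Gamma_l$ satisfy $|\hat\Gamma_l-\Gamma_l|\le\delta\le\min(\Delta,1/(2C_0))$ for $l=0,1$, then*
$$|H(\hat\Gamma_0,\hat\Gamma_1)-H|\le C\delta,\qquad|I(\hat\Gamma_0,\hat\Gamma_1)-I_0|\le C\delta\Delta .$$
*The constants depend only on $C_0$ and $p$.*

*Proof.* The function $g_{\Gamma,\Gamma'}$ is a constant plus a quadratic form $x^TH(\Gamma,\Gamma')x$. Its expectation under $N(0,\Gamma)$ is $-I(\Gamma,\Gamma')$, which gives the representation.

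All matrices involved lie in a compact convex set of positive definite matrices, on which $H(\cdot,\cdot)$ and $I(\cdot,\cdot)$ are smooth. Both functions vanish for $\Gamma=\Gamma'$. So does the gradient of $I(\cdot,\cdot)$, because this function is nonnegative. Taylor's formula yields all the upper bounds.

For the lower bound, let $(\beta_l,s_l^2)$ be the regression parameters of $\Gamma_l$. By (2.2),
$$\min(I_0,I_1)\ge c\big(|\beta_0-\beta_1|^2+|s_0^2-s_1^2|^2\big).$$
The matrices $\Gamma_l$ are positive definite and Toeplitz. By the Yule–Walker equations, $(\beta_l,s_l^2)$ are the parameters of a causal AR($p$) process whose covariance matrix of order $p+1$ is $\Gamma_l$. This matrix is a smooth function on the open set of causal parameters, and is therefore Lipschitz continuous on the compact set of parameters which can occur. Hence $\Delta\le C(|\beta_0-\beta_1|+|s_0^2-s_1^2|)$, and the lower bound follows. $\Box$
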